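# Multi-Task Learning in Random Landscapes: The Pareto Front that Stable Algorithms Can Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based multi-task optimizers rest on three expectations: that a prescribed trade-off on the Pareto front can be computed, that weighted sums of the losses miss some trade-offs, and that one can move along the front from one trade-off to another. We test all three in an average-case model of non-convex training. A fixed number of losses are Gaussian random polynomials of norm-constrained parameter blocks, and the dimension tends to infinity. We determine exactly which loss vectors stable (Lipschitz) algorithms can reach. This class contains every rule that combines task gradients with bounded weights for a dimension-free number of steps, and one simple gradient method approaches every reachable vector.

The shape of the reachable set depends on the architecture. For a one-block trunk with linear heads it is convex. It is not convex for independent, statistically identical tasks whose trunk and heads are homogeneous of degree at least two, with at least a sixth of the parameters in the heads. There, every weighted sum, optimized as well as a stable algorithm can, leaves some task worse off than the best reachable equal-loss solution does. With two such tasks, no stable algorithm can follow the reachable front continuously across the equal-loss ray.

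## 1. Introduction

In Multi-Task Learning (MTL), one model is trained on several losses, most often with a shared trunk and one head per task (Caruana, 1997). When the tasks compete, the user has to choose a point of the Pareto front. The usual tool is *linear scalarization*, which minimizes a weighted sum of the losses.

Mahapatra & Rajan (2020) proposed Exact Pareto Optimal (EPO) Search, which aims at the point where the front meets a ray chosen by the user. It lets some losses rise while keeping the largest weighted loss from rising. Three expectations motivate it. The preferred point should be computable from gradients. It may lie on a non-convex part of the front, where no weighted sum is optimal. And it should be possible to get there by moving along the front.

These expectations are hard to assess for non-convex losses in high dimension. Convergence theorems for such losses give stationarity, but do not say which loss values are obtained. Non-convex fronts are easy to construct, yet in large experiments scalarization often matches specialized optimizers (Kurin et al., 2022; Xin et al., 2022). Moreover, the true front may be computationally out of reach. What matters then is the front of the loss vectors that algorithms can produce.

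We determine this *reachable front* when the losses are Gaussian random polynomials, a model also known as the spherical spin glass. The number of tasks is fixed and the dimension tends to infinity. We consider algorithms whose output is Lipschitz in the random coefficients, which we call stable. Our contributions are:

- We give an exact formula for the reachable set, for any number of tasks and parameter blocks and any correlations between tasks. A multi-gradient method approaches each of its points, and no stable method gets past it (Theorem 1).
- For a one-block trunk with linear heads, the reachable set is convex. Every reachable Pareto point is therefore optimal for some weighted sum (Theorem 2).
- For independent, statistically identical tasks with homogeneous nonlinear trunk and heads, and at least a sixth of the parameters in the heads:
  - the reachable set is not convex, and the optimum of every weighted sum is strictly worse for some task than the best equal-loss point (Theorem 3);
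  - with two tasks, a stable path that crosses the equal-loss ray must leave the front by a margin independent of the dimension (Theorem 4).

These are theorems about a random model. We make no claim about networks trained on real data.

## 2. Related Work

Gradient-based multi-objective methods entered MTL through Sener & Koltun (2018), and preferences were added by Lin et al. (2019) and Mahapatra & Rajan (2020; 2021). Later work includes a primal-dual method for exact preferences (Park et al., 2025) and general convergence theories for gradient aggregation (Quinton & Rey, 2024; Hu et al., 2026). Hu et al. (2023) show that scalarization can miss parts of the true front of narrow linear networks. Their model is different from ours, and their obstruction is not a computational one.

Spherical spin glasses were proposed as a model of neural loss surfaces by Choromanska et al. (2015), with the degree playing the role of depth. For a *single* objective their algorithmic limits are known. Subag (2021), Montanari (2019) and El Alaoui et al. (2021) introduced optimizers that move outward from the origin in orthogonal steps. Montanari & Subag (2023) study systems of random equations, and Benning & Döring (2024) show that gradient span methods make predictable progress on Gaussian landscapes.

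The work closest to ours is that of Huang & Sellke (2022; 2023; 2024). They found the best value of one objective that Lipschitz algorithms attain, also with several blocks, and observed that optimal schedules need not share the symmetries of the model. The one-task case of Theorem 1 is theirs.

Our barrier uses their strategy: correlated copies of the landscape, the uniform concentration idea of Subag (2018), and Gaussian comparison. We replace their ultrametric trees by conditional expectations, and we track the whole vector of losses at all intermediate times. To our knowledge, the vector-valued characterization and Theorems 2–4 are new.

## 3. Preliminaries

There are $m$ tasks, and $\mathcal S^m$ is the probability simplex. Inequalities between vectors are coordinatewise, and $\preceq$ is the semidefinite order. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, all else being fixed.

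### 3.1. Random Multi-Task Landscapes

The parameter $\theta=(\theta_s)_s$ consists of finitely many blocks $\theta_s\in\mathbb R^{n_s}$, with $n=\sum_s n_s$ and $n_s/n\to\lambda_s>0$. It ranges over $\Theta=\{\theta:\|\theta_s\|\le1\text{ for all }s\}$. Write $R(\theta,\theta')=(\langle\theta_s,\theta'_s\rangle)_s$.

Fix finitely many nonzero multi-degrees $p=(p_s)_s$ and $m\times m$ matrices $\Gamma_p\succeq0$. The loss vector is $l=c-H$. Here $c$ is a constant that makes the losses positive w.h.p., and the **gain** is

$$H(\theta)=\frac1{\sqrt n}\sum_p\Gamma_p^{1/2}\,T_p\bigotimes_s\theta_s^{\otimes p_s}\in\mathbb R^m.$$

Each $T_p$ has $m$ rows, and all entries are independent standard Gaussians. Thus

$$\mathbb E\,H(\theta)H(\theta')^T=\tfrac1n\,\Xi(R(\theta,\theta')),\qquad \Xi(q)=\sum_p\Gamma_p\prod_sq_s^{p_s}.\tag{1}$$

### 3.2. Gradient-based and Stable Methods

Let $g$ be the standard Gaussian vector that lists the entries of all $T_p$ and any random seeds.

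**Definition.** A **stable method** is a sequence of maps $\mathcal A(g,\omega)\in\Theta$, with tuning parameter $\omega\in[0,1]^N$, such that

$$\|\mathcal A(g,\omega)-\mathcal A(g',\omega')\|\le\tau\left(\|g-g'\|/\sqrt n+\|\omega-\omega'\|\right)$$

for all $\omega,\omega'$ and all $g,g'$ in an event of high probability. The constants $N$ and $\tau$ do not depend on $n$.

Let $\Lambda(g)$ be the largest operator norm of $H$ and its first two derivatives on $\Theta$. By the standard net bound for Gaussian tensors, $\Lambda=O(1)$ w.h.p., and each moment of $\Lambda$ is bounded in $n$. Also $\Lambda(g)=O(\|g\|/\sqrt n)$ for every $g$. So the matrix $G$ of task gradients satisfies

$$\|G^g(\theta)-G^{g'}(\theta')\|\le O(\|g-g'\|/\sqrt n)+\Lambda(g')\|\theta-\theta'\|.\tag{2}$$

Hence any fixed number of projected steps $\theta\leftarrow\Pi_\Theta(\theta-\eta G\beta)$ is a stable method, with bounded step sizes and weights collected in $\omega$. The start may be fixed, uniformly random, or the output of another stable method.

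Our impossibility results hold for all $\omega$ simultaneously. They therefore cover any rule for choosing the weights, including discontinuous ones such as the linear program of EPO Search.

### 3.3. Problem Statement

We want the set of gain vectors that stable methods can approach w.h.p. Knowing it gives the best reachable point on every preference ray $r_1l_1=\dots=r_ml_m$, and tells us when a ray cannot be reached.

**Limitations of current results.** Applying the single-objective theory to each $\beta^TH$ gives only the convex hull of this set. It cannot decide whether scalarization misses anything.

## 4. The Reachable Pareto Front

A **plan** consists of a nondecreasing Lipschitz path $q=(q_s)_s$ on $[0,1]$ from $\mathbf 0$ to $\mathbf 1$, and rates $w_s\in L^2([0,1],\mathbb R^m)$, such that

$$\int_0^\sigma w_sw_s^T\preceq\partial_s\Xi(q(\sigma))\qquad\text{for all }\sigma\text{ and }s.\tag{3}$$

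Define

$$\mathcal K=\Big\{\sum_s\int_0^1\sqrt{\lambda_s\dot q_s}\;w_s\,d\sigma\;:\;(q,w)\text{ is a plan}\Big\}.\tag{4}$$

Here $q_s$ is the squared norm of block $s$. The matrix $\partial_s\Xi(q)$ is a budget: it measures how much gradient is available to that block. A negative entry of $w_s$ is an ascent on the corresponding loss. Plans can be reparametrized, and idle phases with $w=0$ can be added.

**Theorem 1.** *The set $\mathcal K$ is compact, and for every $\varepsilon>0$:*

*(a) For each $E\in\mathcal K$, Algorithm 1 with a suitable plan and number of steps is stable, and its output satisfies $\|H(\theta)-E\|\le\varepsilon$ w.h.p.*

*(b) For each stable method, w.h.p. $H(\mathcal A(g,\omega))$ is within $\varepsilon$ of $\mathcal K$ for all $\omega$.*

The **reachable front** is the Pareto front of $c-\mathcal K$. Complete proofs of all theorems and lemmas are in Appendix A.

### 4.1. Achieving a Plan

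The algorithm combines the task gradients with weights that depend on the block, and makes each step orthogonal to the earlier ones.

> **Algorithm 1: Orthogonal Multi-Gradient Search**
>
> **Input:** a plan $(q,w)$ and a number of steps $K$.
>
> Set $\theta^0=0$, $q^k=q(k/K)$, $w_s^0=0$, and $w_s^k=\sqrt K\int_{(k-1)/K}^{k/K}w_s$ for $k\ge1$.
>
> For $k=0,\dots,K-1$ and each block $s$:
> 1. Let $G_s^k\in\mathbb R^{n_s\times m}$ hold the loss gradients in block $s$ at $\theta^k$.
> 2. Let $P_s^k$ project onto the orthogonal complement of $d_s^0,\dots,d_s^{k-1}$.
> 3. Set $\Sigma_s^k=\partial_s\Xi(q^k)-\sum_{i<k}w_s^i(w_s^i)^T$ and $\beta=(\Sigma_s^k)^+w_s^k$.
> 4. Draw $z\sim N(0,I/n)$ and set $d_s^k=P_s^k\big(G_s^k\beta+\sqrt{1-\beta^T\Sigma_s^k\beta}\;z\big)$.
> 5. Set $\theta_s^{k+1}=\theta_s^k-\sqrt{q_s^{k+1}-q_s^k}\;d_s^k/\|d_s^k\|$.
>
> **Output:** $\theta^K$.

**Lemma 1.** *Algorithm 1 is stable. As $n\to\infty$, $H(\theta^K)$ converges in probability to*

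$$\sum_{k,s}\sqrt{\lambda_s(q_s^{k+1}-q_s^k)}\,w_s^k.$$

*As $K\to\infty$, this tends to the value (4) of the plan.*

The cost is $mK$ gradients and $O(nK(K+m))$ further operations, with $K$ independent of $n$. The plan is computed beforehand from $\Xi$, $\lambda$ and the target.

### 4.2. The Barrier

A **profile** is a continuous curve $(t,q,E)$ on a compact interval with the following properties. The coordinates $t$ and $q_s$ are nondecreasing in $[0,1]$, and both $t$ and $E\in\mathbb R^m$ start at zero. With $F_s=t\,\partial_s\Xi(q)$, the increments over every subinterval satisfy

$$\beta^T\Delta E\le\sum_s\sqrt{\lambda_s\,\Delta q_s\;\beta^T\Delta F_s\,\beta}\qquad\text{for all }\beta\in\mathbb R^m.\tag{5}$$

**Lemma 2.** *Fix a stable method. Every subsequence of dimensions has a further subsequence with the following property. There are profiles $(t,q^\omega(t),E^\omega(t))_{t\in[0,1]}$, jointly continuous in $(t,\omega)$, such that*

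$$\sup_\omega\|H(\mathcal A(g,\omega))-E^\omega(1)\|\to0\quad\text{in probability.}$$

*Proof Sketch.* Reveal the landscape gradually, and follow the conditional mean of the output. Stability spreads its increments over many directions. Such increments can gain no more at an adaptively chosen point than at a fixed one.

**Lemma 3.** *The set of final values $E$ of profiles is compact and equals $\mathcal K$.*

Theorem 1 follows from Lemmas 1–3.

The barrier can lie strictly inside the attainable set. Take one block and $\Xi(q)=q^aI$ with $a\ge3$. By rotational symmetry $\mathcal K$ is a ball, whose radius is the one-task threshold $2\sqrt{1-1/a}$ (Subag, 2021; Huang & Sellke, 2023). For each unit vector $\beta$, the true maximum of $\beta^TH$ tends to the same strictly larger constant (Auffinger et al., 2013; Subag, 2017). So the attainable gains approach every point of a larger sphere, and w.h.p. no output of a stable method is globally Pareto optimal.

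## 5. Shared Trunk and Task-Specific Heads

From now on, block $0$ is the trunk and block $j\in[m]$ is the head of task $j$.

### 5.1. Linear Heads

If each loss is affine in its own head and does not depend on the other heads, then $\Xi$ is affine in $(q_1,\dots,q_m)$. The dependence on the trunk and the block sizes may be arbitrary.

**Theorem 2.** *If $\Xi$ is affine in $(q_1,\dots,q_m)$ for each $q_0$, then $\mathcal K$ is convex. Every point of the reachable front minimizes $\beta^Tl$ over $c-\mathcal K$ for some $\beta\in\mathcal S^m$.*

### 5.2. Nonlinear Heads

Now take $m\ge2$ independent, statistically identical tasks, with equal constants $c_j$. The trunk has degree $a$, each head has degree $b$, and the heads together hold a fraction $h$ of the parameters:

$$\Xi(q)=\operatorname{diag}(q_0^aq_j^b)_{j\in[m]},\quad a,b\ge2,\quad\lambda_0=1-h,\quad\lambda_j=\frac hm,\quad\frac16\le h<1.\tag{6}$$

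For diagonal $\Xi$, shrinking a coordinate of the rates preserves (3). So the best equal gain is

$$e^\star=\max\{e:e\mathbf 1\in\mathcal K\}=\max_{E\in\mathcal K}\min_jE_j.$$

Algorithm 1 can give every task a gain arbitrarily close to $e^\star$.

**Theorem 3.** *Under (6), there is $\gamma>0$ such that, for every $\beta\in\mathcal S^m$, every maximizer $E$ of $\beta^TE$ over $\mathcal K$ has $\min_jE_j\le e^\star-\gamma$. In particular, $\mathcal K$ is not convex.*

Thus even equal weights on identical tasks produce unequal losses, once the weighted sum is optimized as well as stability allows.

The proof compares $\mathcal K$ with schedules that treat all heads alike and grow each block as a power of the others. Their best gain per task is

$$e_0=\frac2{\sqrt m}\max_{\substack{A,B\ge0\\A+B=1}}\Big[\sqrt{(1-h)A(1-A/a)}+\sqrt{hB(1-B/b)}\Big].\tag{7}$$

Extend a profile, keeping $E$ constant, so that it ends at $t=1$ and $q=\mathbf 1$. Parametrize its last part by $\ell=\log t+\sum_s\log q_s\in(-\infty,0]$, and put

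$$\hat E_j=E_j\big/\sqrt{tq_0^aq_j^b}.$$

**Lemma 4.** *Under (6), $\hat E(\ell)\in\mathcal K$ for all $\ell$. The curve $\hat E$ is $L$-Lipschitz in $\|\cdot\|_1$, with $L$ depending only on the model. For almost every $\ell$ at which $\min_j\hat E_j>e_0$,*

$$\frac d{d\ell}\sum_j\hat E_j\le-\frac12\Big(\min_j\hat E_j-e_0\Big).\tag{8}$$

So if all gains exceed $e_0$, moving backward along the profile gives nearby reachable points with a larger total. On the other hand, it pays to grow the heads at different times.

**Lemma 5.** *Under (6), $\max_{E\in\mathcal K}\sum_jE_j>me_0$. If $m=2$, then also $e^\star>e_0$.*

### 5.3. Traversing the Front

Each point of the reachable front can be approached from scratch. In model (6), these solutions cannot be joined along the front.

**Theorem 4.** *Assume (6) with $m=2$. For every $\delta>0$ there is $\gamma>0$ such that the following holds w.h.p. for each stable method. Consider any continuous curve of tuning parameters along which the output moves from $l_2-l_1\ge\delta$ to $l_2-l_1\le-\delta$. At some point of the curve, the output satisfies $l\ge l'+\gamma\mathbf 1$ for some $l'\in c-\mathcal K$.*

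Switching on the steps of a gradient method one after another is such a curve. The theorem therefore applies to the interpolated trajectory of projected EPO Search, over any dimension-free number of steps. The margin $\gamma$ does not shrink when more or smaller steps are used.

## 6. Conclusion

In Gaussian multi-task landscapes, the trade-offs available to stable algorithms are given exactly by (3) and (4). With a one-block trunk and linear heads, every reachable Pareto point is optimal for a weighted sum. In model (6), asking directly for equal losses serves the worst task better than any optimized weighted sum. With two tasks in that model, the front cannot be traced across the equal-loss ray.

We do not determine the sharp threshold in $h$. Our margins are independent of $n$, but we do not estimate them, and they may be small. The barrier is not proved for all polynomial-time algorithms, or for iteration counts that grow with $n$. It would be useful to test whether the depth of the heads has the same effect in trained networks.

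## Appendix A. Proofs

### A.1. Proof of Lemma 1

By Jensen's inequality and (3), $\sum_{i\le k}w_s^i(w_s^i)^T\preceq\partial_s\Xi(q^k)$. Hence $\Sigma_s^k\succeq w_s^k(w_s^k)^T$, which gives $\Sigma_s^k\beta=w_s^k$ and $\beta^T\Sigma_s^k\beta\le1$. If some $d_s^k$ vanishes, replace it by any unit vector in the range of $P_s^k$. The steps are orthogonal, so $R(\theta^i,\theta^k)=q^{\min(i,k)}$.

We use Gaussian conditioning as in Bolthausen (2014). Given the past seeds and gradients, the query points may be treated as fixed. A linear functional of the landscape that is uncorrelated with the observed gradients keeps its prior law. We apply this twice.

*New gradients.* Let $u$ lie in the range of $P_s^{k+1}$. By (1), the covariance of $(DH(\theta^{k+1})-DH(\theta^k))u$ with $H(y)$ is

$$\tfrac1n\big[\partial_s\Xi(R(\theta^{k+1},y))-\partial_s\Xi(R(\theta^k,y))\big]\langle u,y_s\rangle.$$

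Both factors vanish at $y=\theta^i$ for $i\le k$, so this functional is uncorrelated with the gradients there. Differentiating at $y=\theta^{k+1}$ gives its own covariance. Thus, in an orthonormal basis of the range, the rows of $P_s^{k+1}(G_s^{k+1}-G_s^k)$ are conditionally independent centered Gaussians with covariance

$$\tfrac1n[\partial_s\Xi(q^{k+1})-\partial_s\Xi(q^k)].$$

*Taylor remainders.* Let $v=\theta^{k+1}-\theta^k$. The covariance of $H(\theta^{k+1})-H(\theta^k)-DH(\theta^k)v$ with $H(y)$ is $O(\|R(v,y)\|^2)$. Since $R(v,\theta^i)=0$ for $i\le k$, this remainder is also uncorrelated with the observed gradients. It is conditionally centered with variance $O(1/n)$.

Put $Z^k=P_s^kG_s^k$ and $\hat d=d_s^k/\|d_s^k\|$. We claim that $(Z^k)^TZ^k\to\lambda_s\Sigma_s^k$ in probability. For $k=0$ this is the law of large numbers. If it holds for $k$, then

$$\|d_s^k\|^2\to\lambda_s,\qquad(G_s^k)^T\hat d=(Z^k)^T\hat d\to\sqrt{\lambda_s}\,w_s^k.\tag{9}$$

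Now

$$Z^{k+1}=(I-\hat d\hat d^T)Z^k+P_s^{k+1}(G_s^{k+1}-G_s^k).$$

The Gram matrices of the two terms tend to $\lambda_s(\Sigma_s^k-w_s^k(w_s^k)^T)$ and $\lambda_s(\partial_s\Xi(q^{k+1})-\partial_s\Xi(q^k))$. The cross terms tend to zero. This proves the claim.

Summing (9) over steps and blocks gives the stated limit of $H(\theta^K)$. The step function equal to $K(q_s^{k+1}-q_s^k)$ on $[(k-1)/K,k/K]$ converges boundedly and almost everywhere to $\dot q_s$. Dominated convergence then gives (4).

Finally, w.h.p. $\Lambda$ and the seed norms are bounded, and all $\|d_s^k\|\ge\sqrt{\lambda_s}/2$. On this event, (2) shows that every step is Lipschitz with a dimension-free constant. ∎

### A.2. Proof of Lemma 2

By Kirszbraun's extension theorem and projection onto $\Theta$, we may assume the Lipschitz bound holds everywhere, with a larger $\tau$. Let $g_t$ be a Brownian motion with $g_1=g$, and write $H^g$ for the landscape, which is linear in $g$. Suppressing $\omega$, define

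$$x_t=\mathbb E[\mathcal A(g_1,\omega)\mid g_t],\qquad q_s(t)=\mathbb E\|(x_t)_s\|^2,\qquad E(t)=\mathbb E\,H^{g_t}(x_t).$$

Then $x_t$ is a martingale and a $\tau/\sqrt n$-Lipschitz function of $g_t$. Fix $t<t'$, and put $x=x_t$, $v=x_{t'}-x_t$ and $z=g_{t'}-g_t$. The martingale property and the Gaussian Poincaré inequality give

$$\mathbb E[v\mid g_t]=0,\qquad\operatorname{Cov}(v\mid g_t)\preceq\tau^2(t'-t)I/n.\tag{10}$$

The same inequality shows that $\|x_s\|^2$, $\|v_s\|^2$ and $H(\mathcal A(g,\omega))$ have variances $O(1/n)$. Their means are $q_s(t)$, $\Delta q_s$ and $E(1)$. A finite net of tuning parameters makes the concentration of $H(\mathcal A(g,\omega))$ uniform in $\omega$.

By (10), stability and the moment bounds on $\Lambda$, the functions $q$ and $E$ are equicontinuous in $(t,\omega)$. Pass to a uniformly convergent subsequence. It remains to prove (5) up to $o(1)$.

Fix $\beta$, and write $\psi^g=\beta^TH^g$, $\xi=\beta^T\Xi\beta$ and $q=q(t)$. The polynomial $\xi$ has nonnegative coefficients. Define

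$$Y_x(v)=\psi^{g_t+z}(x+v)-\psi^{g_t+z}(x)-\langle\nabla\psi^{g_t}(x),v\rangle.$$

Since $\mathbb E\psi^z(x)=0$ and $\mathbb E[v\mid g_t]=0$, we have $\beta^T\Delta E=\mathbb EY_x(v)$.

*Step 1: a fixed point.* Fix $\bar x$ with $R(\bar x,\bar x)=q$, and let

$$V(\bar x)=\{u:u_s\perp\bar x_s,\ \|u_s\|^2=\Delta q_s\text{ for all }s\}.$$

On this set, $Y_{\bar x}$ is a centered Gaussian process with covariance $\frac1n\zeta(R(u,u'))$, where

$$\zeta(R)=t'[\xi(q+R)-\xi(q)]-t\,\langle\nabla\xi(q),R\rangle.$$

This polynomial has nonnegative coefficients. So for $|R_s|\le\Delta q_s$,

$$\zeta(\Delta q)-\zeta(R)\le\sum_s\partial_s\zeta(\Delta q)(\Delta q_s-R_s),\qquad\partial_s\zeta(\Delta q)=\beta^T\Delta F_s\beta.$$

The increments of $Y_{\bar x}$ are therefore dominated by those of $\sum_s\sqrt{\beta^T\Delta F_s\beta/n}\,\langle X_s,u_s\rangle$, with independent standard Gaussian vectors $X_s$. The Sudakov–Fernique inequality yields

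$$\mathbb E\max_{V(\bar x)}Y_{\bar x}\le\sum_s\sqrt{(n_s/n)\,\Delta q_s\;\beta^T\Delta F_s\beta}=:M_n.\tag{11}$$

*Step 2: all points at once.* Fix $\rho,\varepsilon\in(0,1)$. Call a measurable map $z\mapsto u(z)\in V(\bar x)$ *spread* if $\mathbb E\|R(u(z),u(z'))\|_1\le\rho$, where $z'$ is an independent copy of $z$. A uniformly distributed $u(z)$ is spread for large $n$. Let

$$\Psi_{\bar x}(g_t)=\sup_{u\text{ spread}}\mathbb E_zY_{\bar x}(u(z)).$$

By (11), $\mathbb E\Psi_{\bar x}\le M_n$. Each function in the supremum is affine in $g_t$. With $R=R(u(z),u(z'))$, the squared norm of its gradient is

$$\tfrac1n\,\mathbb E_{z,z'}\big[\xi(q+R)-\xi(q)-\langle\nabla\xi(q),R\rangle\big]=O(\rho/n).$$

So $\Psi_{\bar x}$ is $O(\sqrt{\rho/n})$-Lipschitz. Let $\mathcal N$ be a product of $\varepsilon$-nets of the spheres of radii $\sqrt{q_s}$, with $|\mathcal N|\le(3/\varepsilon)^n$. Gaussian concentration gives

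$$\mathbb E\max_{\bar x\in\mathcal N}|\Psi_{\bar x}-\mathbb E\Psi_{\bar x}|=O\big(\sqrt{\rho\log(3/\varepsilon)}\big).\tag{12}$$

*Step 3: rounding.* Let $\bar x\in\mathcal N$ be nearest to $x$. It depends only on $g_t$. Let $u\in V(\bar x)$ be nearest to $v$. Concentration of the block norms and (10) give

$$\mathbb E\|x-\bar x\|^2=O(\varepsilon^2)+o(1),\qquad\mathbb E\|u-v\|^2=o(1).$$

For a conditionally independent copy $v'$, (10) also gives $\mathbb E\langle v_s,v'_s\rangle^2\le\tau^4/n$. So, w.h.p. over $g_t$, the map $z\mapsto u$ is spread.

The moment bounds on $\Lambda$ control both the rounding error and the exceptional event. With (12), we obtain

$$\beta^T\Delta E\le M_n+O\big(\sqrt{\rho\log(3/\varepsilon)}\big)+O(\varepsilon)+o(1).$$

Let $n\to\infty$, then $\rho\to0$, then $\varepsilon\to0$. ∎

### A.3. Proof of Lemma 3

Let $\mathcal K'$ be the set of final values. By (5), $\|\Delta E\|=O(\Delta t+\sum_s\Delta q_s)$. So all profiles can be parametrized on $[0,1]$ with a common Lipschitz constant. Condition (5) is preserved by uniform limits, and $\mathcal K'$ is compact by the Arzelà–Ascoli theorem.

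Differentiating (5) bounds $\beta^T\dot E$ by $\sum_s\sqrt{\lambda_s\dot q_s}\,\|\dot F_s^{1/2}\beta\|$. This is the support function of a sum of ellipsoids. Hence, almost everywhere,

$$\dot E=\sum_s\sqrt{\lambda_s\dot q_s}\;\dot F_s^{1/2}\alpha_s,\qquad\|\alpha_s\|\le1.\tag{13}$$

Choosing the solution of least norm makes the $\alpha_s$ measurable. Conversely, by Cauchy–Schwarz, any measurable $\alpha_s$ in (13) define a profile.

Set $w_s=\dot F_s^{1/2}\alpha_s$. Then $\int_0^\sigma w_sw_s^T\preceq F_s(\sigma)\preceq\partial_s\Xi(q(\sigma))$. Adding idle phases at both ends gives a plan, so $\mathcal K'\subset\mathcal K$.

Lemma 2, applied to Algorithm 1, shows with Lemma 1 that every point of $\mathcal K$ is a limit of points of $\mathcal K'$. Thus $\mathcal K=\mathcal K'$. ∎

### A.4. Proof of Theorem 2

Let $D$ be the degree of $\Xi$. Replacing $q$ by $(1-\varepsilon)q+\varepsilon\sigma\mathbf 1$ and $w$ by $(1-\varepsilon)^{D/2}w$ preserves (3), and the value converges as $\varepsilon\to0$. After reparametrization, plans with $q_0(\sigma)=\sigma$ and all $\dot q_s>0$ therefore give a dense subset of $\mathcal K$.

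Given two such plans $(q',w')$ and $(q'',w'')$, define

$$q=\frac{q'+q''}2,\qquad\sqrt{\dot q_s}\,w_s=\frac{\sqrt{\dot q_s'}\,w_s'+\sqrt{\dot q_s''}\,w_s''}2.$$

By Cauchy–Schwarz, $w_sw_s^T\preceq\frac12(w_s'w_s'^T+w_s''w_s''^T)$. The three paths share $q_0$, so $\partial_s\Xi(q)$ is the average of $\partial_s\Xi(q')$ and $\partial_s\Xi(q'')$. Hence $(q,w)$ is a plan, and its value is the midpoint of the two values.

Since $\mathcal K$ is closed, it is convex. For a Pareto point $E$, separating $\mathcal K$ from $E+(0,\infty)^m$ gives $\beta$. ∎

### A.5. Proof of Lemma 4

Stop the profile at $\ell$. Divide $t$ and each $q_s$ by their final values, and divide $E_j$ by the final value of $\sqrt{tq_0^aq_j^b}$. By homogeneity, (5) still holds. So $\hat E(\ell)\in\mathcal K$.

Let $x_t$ and $x_s$ now denote the derivatives of $\log t$ and $\log q_s$ with respect to $\ell$. They are nonnegative and sum to one. Put $y_j=x_t+ax_0+bx_j$. Equation (13) becomes

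$$\frac{d\hat E_j}{d\ell}=-\frac{y_j}2\hat E_j+\alpha_{0j}\sqrt{(1-h)ax_0(y_j-x_0)}+\alpha_{jj}\sqrt{\tfrac hm\,bx_j(y_j-x_j)},$$

with $\sum_j\alpha_{0j}^2\le1$ and $|\alpha_{jj}|\le1$. The right side is bounded, which gives $L$.

Let $\bar x$ and $\bar y$ be the averages of $x_j$ and $y_j$ over $j\in[m]$. Put $A=ax_0/\bar y$ and $B=b\bar x/\bar y$, so that $A+B\le1$. By Cauchy–Schwarz, the last two terms, summed over $j$, are at most

$$\sqrt m\,\bar y\Big[\sqrt{(1-h)A(1-A/a)}+\sqrt{hB(1-B/b)}\Big].$$

The bracket increases in $A,B\in[0,1]$ because $a,b\ge2$. So this is at most $m\bar ye_0/2$, and

$$\frac d{d\ell}\sum_j\hat E_j\le-\frac12\sum_jy_j(\hat E_j-e_0).$$

Since $\sum_jy_j\ge1$, (8) follows. ∎

### A.6. Proof of Lemma 5

Let $(A,B)$ attain (7). It is interior, since each square root has infinite slope at zero and finite slope at one. With $\nu=B/b$, stationarity reads

$$\mu:=\frac{\sqrt{1-h}\,(1-2A/a)}{\sqrt{A(1-A/a)}}=\frac{\sqrt h\,(1-2\nu)}{\sqrt{B(1-\nu)}}>0.\tag{14}$$

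*A family of profiles.* Let $\phi$ be smooth with compact support in $(0,\infty)$. For $\sigma\ge0$, put $Y_1=\sigma+\varepsilon\phi$, $Y_2=\sigma-\varepsilon\phi$, and $Y_j=\sigma$ for $j>2$. First raise $t$ to $1$ at $q=\mathbf 0$. Then let $\sigma$ decrease from $\infty$ to $0$ along

$$q_0^a=e^{-A\sigma},\qquad q_0^aq_j^b=e^{-Y_j}.$$

This path is monotone for small $\varepsilon$. In (13), choose the $\alpha_s$ that maximize the total gain. With

$$W=\sum_je^{-Y_j},\qquad f(y)=\sqrt{(y-A)\big(y-(y-A)/b\big)},$$

we get

$$\sum_jE_j=\int_0^\infty\sqrt{(1-h)A\big(-W'-\tfrac AaW\big)}\,d\sigma+\sqrt{\tfrac hm}\sum_j\int_0^\infty e^{-Y_j/2}f(Y_j')\,d\sigma.\tag{15}$$

Each $E_j$ is smooth in $\varepsilon$ and equals $e_0$ at $\varepsilon=0$. The total is even in $\varepsilon$.

*Second-order expansion.* Put $I_0=\int e^{-\sigma/2}\phi^2$ and $I_1=\int e^{-\sigma/2}\phi'^2$. We have $W=e^{-\sigma}(m+\varepsilon^2\phi^2+O(\varepsilon^4))$. After an integration by parts, the coefficient of $\varepsilon^2$ in the first term of (15) is

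$$\frac{\sqrt{(1-h)A}\,(1-2A/a)}{4\sqrt{m(1-A/a)}}\,I_0=\frac{A\mu}{4\sqrt m}I_0.$$

At $y=1$,

$$f^2=B(1-\nu),\qquad f'-f=\frac{A(1-2\nu)}{2f},\qquad f''=-\frac{A^2}{4f^3}.$$

Since $\int e^{-\sigma/2}\phi\phi'=I_0/4$, the coefficient of $\varepsilon^2$ in the second term of (15) is

$$2\sqrt{\tfrac hm}\Big[-\frac{f'-f}8I_0+\frac{f''}2I_1\Big].$$

Adding the two and using (14), the total is $me_0+\varepsilon^2Q(\phi)+O(\varepsilon^4)$, where

$$Q(\phi)=\frac{A\mu}{8\sqrt m}\Big[I_0-\frac{2A}{B(1-\nu)(1-2\nu)}I_1\Big].$$

Take $\phi=e^{\sigma/4}\chi(\sigma/T)$ for a fixed bump function $\chi$. Then $I_1/I_0\to1/16$ as $T\to\infty$. So $Q$ takes a positive value provided that

$$8B(1-\nu)(1-2\nu)>A.\tag{16}$$

*Verifying (16).* Suppose it fails. Since $b\ge2$, we have $1-2\nu\ge A$ and $1-\nu\ge1-B/2$. Hence $4(1-A^2)=8B(1-B/2)\le1$, that is, $A\ge\sqrt3/2$.

Next, $h/(1-h)\ge1/5$ and $1-A/a\ge(1-2A/a)^2$. So (14) gives $B(1-\nu)\ge A(1-2\nu)^2/5$. The left side of (16) is then at least

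$$\tfrac85A^4\ge\tfrac{3\sqrt3}5A>A,$$

a contradiction. This proves the first claim.

*Two tasks.* Translating $\phi$ to the right multiplies $Q$ by a positive number. Two translates with disjoint supports therefore span a plane on which $Q$ is positive definite.

The derivative of $E_1$ at $\varepsilon=0$ is linear in $\phi$, so it vanishes for some nonzero $\phi$ in this plane. Since $E_2(\varepsilon)=E_1(-\varepsilon)$, both gains then equal $e_0+\varepsilon^2Q(\phi)/2+O(\varepsilon^3)$. Hence $e^\star>e_0$. ∎

### A.7. Proof of Theorem 3

The pairs $(\beta,E)$ with $E$ a maximizer for $\beta$ form a compact set. So it suffices to rule out a maximizer with $E\ge e^\star\mathbf 1$. Note that $\mathcal K$ is invariant under permutations of the tasks.

*Case 1: $E=e^\star\mathbf 1$.* Then $E$ is a maximizer for every permutation of $\beta$, and hence for the total gain. Lemma 5 gives $e^\star>e_0$. By Lemma 4, $\hat E(\ell)\in\mathcal K$ has a larger total for $\ell$ slightly below zero. This is a contradiction.

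*Case 2: $E\ne e^\star\mathbf 1$.* Swapping two coordinates shows that $(\beta_i-\beta_j)(E_i-E_j)\ge0$ for all $i,j$. So some index $j$ maximizes both $\beta$ and $E$. It satisfies $\beta_j>0$ and $E_j>e^\star$.

Take a Lipschitz profile ending at $E$, and let

$$N_k=\{\sigma:\dot q_0>0,\ tq_0q_k>0\}.$$

These sets are nested. Since $(F_0)_{kk}=atq_0^{a-1}q_k^b$ with $a\ge2$, the product $\dot q_0(\dot F_0)_{kk}$ is positive almost everywhere on $N_k$ and zero almost everywhere outside it.

We first show that each $N_k$ has positive measure. Otherwise task $k$ obtains all of $E_k$ from its head. Convert the profile into a plan, let every head copy head $k$, and set $w_0=0$. Multiply $q_0$ by $1-\varepsilon$ and the head rates by $(1-\varepsilon)^{a/2}$. Then move $q_0$ from $1-\varepsilon$ to $1$, spending the unused trunk budget $a(1-\varepsilon)^{a-1}I$ along $\mathbf 1$. Every task gains

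$$(1-\varepsilon)^{a/2}E_k+\sqrt{\lambda_0\,\varepsilon\,a(1-\varepsilon)^{a-1}/m}.$$

For small $\varepsilon$ this exceeds $E_k\ge e^\star$, which is impossible.

So $\bigcap_kN_k$ has positive measure. On this set, optimality for $\beta$ forces $\alpha_0$ in (13) to be the unit vector along $\dot F_0^{1/2}\beta$. In particular $\alpha_0\ge0$ and $\alpha_{0j}>0$.

On the same set, replace $\alpha_{0j}^2$ by $(1-\varepsilon)\alpha_{0j}^2$, and add $\varepsilon\alpha_{0j}^2/m$ to every other $\alpha_{0i}^2$. Each gain other than $E_j$ strictly increases, while $E_j$ stays above $e^\star$ for small $\varepsilon$. All gains now exceed $e^\star$, a contradiction.

Finally, if $\mathcal K$ were convex, separating it from $e^\star\mathbf 1+(0,\infty)^m$ would make $e^\star\mathbf 1$ a maximizer for some $\beta\in\mathcal S^m$. ∎

### A.8. Proof of Theorem 4

Write $S=E_1+E_2$ and $D=E_1-E_2$. By Lemma 5, $\eta=(e^\star-e_0)/4$ is positive. Put

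$$\delta'=\min(\delta/2,\eta),\qquad\ell_0=\min(1,\delta'/(2L)).$$

*The front near the ray.* We claim that for $|D_0|\le\eta$, some point of $\mathcal K$ has $D=D_0$ and $S\ge2e^\star$. Maximize $S$ over the points of $\mathcal K$ with $|D|\le|D_0|$. A maximizer has $S\ge2e^\star$, so both of its coordinates exceed $e_0$. By Lemma 4 it cannot have $|D|<|D_0|$. Swapping the tasks if necessary proves the claim.

*A forced dip.* It suffices to work along a subsequence given by Lemma 2. W.h.p., along every curve as in the theorem, the difference $D$ of the limiting gain $E^\omega(1)$ passes from at least $\delta'$ to at most $-\delta'$. Take a subarc on which $|D|\le\delta'$, with end values $\delta'$ and $-\delta'$.

Suppose that $S>2e^\star-\eta\ell_0$ on the whole subarc. Then both gains exceed $e_0+3\eta$. Extend each profile by a straight idle segment to $q=\mathbf 1$.

On $[-\ell_0,0]$, the curve $\hat E^\omega$ moves by at most $\delta'/2$ in $\|\cdot\|_1$, so its coordinates stay above $e_0+2\eta$. By (8), the coordinates of $\hat E^\omega(-\ell_0)$ sum to at least $S+\eta\ell_0>2e^\star$. Their difference has opposite signs at the two ends of the subarc.

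Each profile passes through exactly one point with $\ell=-\ell_0$, and the profiles are jointly continuous. So $\hat E^\omega(-\ell_0)$ is continuous in $\omega$. At some point of the subarc its two coordinates are therefore equal, and both exceed $e^\star$. This contradicts $\hat E^\omega(-\ell_0)\in\mathcal K$.

Hence some point of the subarc has $|D|\le\eta$ and $S\le2e^\star-\eta\ell_0$. By the first claim, $\mathcal K$ contains a point that exceeds it by at least $\eta\ell_0/2$ in both coordinates. The uniform convergence in Lemma 2 gives the theorem with $\gamma=\eta\ell_0/4$. ∎
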